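\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Single Descent Inequality for\\ Noisy-Comparison Random Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence guarantees of El Bakkali El Kadi, Bouftini,
Zhang and Saadi for Noisy-Comparison Random Search (NCRS) on smooth nonconvex
objectives of intrinsic dimension $k$. We compare the method with a reference rule
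that sees only the sign of the directional derivative, which reduces the descent
analysis to one Gaussian expectation. For an oracle with uniform margin $p$, this
gives their $\mathcal O(k/(p^2\varepsilon^2))$ theorem with the curvature term
halved. Their $\mathcal O(k^2/\varepsilon^4)$ guarantee for confidence-weighted
voting follows from the same inequality and an elementary estimate on a single vote.
The explicit voting bound in their paper omits a factor $2$ and can fail when too few
votes are taken. We give a counterexample, prove the corrected bound with smaller
constants, and recover the printed bound above an explicit number of votes.
\end{abstract}

\section{Introduction}

We consider the problem of finding a point with $\|\nabla f(x)\|_2\le\varepsilon$ when
a smooth nonconvex function $f:\R^d\to\R$ can be accessed only by asking which of two
points is better, and the answers may be wrong. A natural strategy is to propose a
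Gaussian perturbation of the current point and to keep it if the oracle prefers it.
\citet{ncrs} call this method NCRS. Their main results, Theorems~2.2 and~3.5, bound its
average gradient norm under two noise models.

The analysis of such methods builds on that of the stochastic three points method
\citep{stp}, which uses exact comparisons. \citet{chayti} and \citet{robert} allow
additive errors in the values being compared, and \citet{chen} estimate gradients from
comparisons whose law depends smoothly on the value gap. These models do not cover an
oracle that errs with constant probability across arbitrarily large gaps, and we know
of no proof of the two NCRS theorems other than the original one.

That proof treats the two noise models separately. In each, it splits the decrease of
$f$ into two terms and estimates both by smoothness. The obstacle is that the acceptance
probability depends on the true gap, a nonlinear function of the Gaussian direction. We
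first replace this probability by an explicit one. A single smoothness estimate then
does the work of all four (Table~\ref{tab:proofs}).

The closest earlier argument is in the proof of Theorem~3.1 of \citet{robert}. They
bound the positive part of the gap from below by restricting to the half-space of
descent directions. This is the case $p=\frac12$ of our computation, and it already has
the curvature constant $\frac14$. Our comparison of two acceptance rules is the sign
argument familiar from the lemma of \citet{np}. Our estimate on a vote is the usual
exponential-moment argument behind Bernstein's inequality \citep[Chapter~2]{blm},
applied without centering.

\begin{table}[t]
\caption{Ingredients of the two analyses. Here $D$ is the decrease offered by the
candidate.}
\label{tab:proofs}
\centering\small
\smallskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
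\toprule
\textbf{Step} & \textbf{\citet{ncrs}} & \textbf{This paper}\\
\midrule
Uniform-margin descent & Separate bounds on $\E D$ and $\E[D]_+$, then recombination
(their Lemma~2.1) & One expectation (Lemma~\ref{lem:descent})\\
\addlinespace
Error of a vote & Centering, Bernstein's inequality, monotonicity in the unknown mean
(their Lemma~3.2) & Markov's inequality and a geometric series (Lemma~\ref{lem:vote})\\
\addlinespace
Voting descent & A second decomposition, a bound for exact comparisons, a bound on
$\E|D|$ (their Lemmas~3.1, 3.3 and Proposition~3.4) & Lemma~\ref{lem:descent} again\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Ridge Objectives}

The assumptions and algorithms below are those of \citet{ncrs}.

\begin{assumption}\label{ass:f}
We have $f(x)=g(Ax)$, where $A\in\R^{k\times d}$ has rank $k$ and $g:\R^k\to\R$. The
gradient of $f$ is $L_f$-Lipschitz, and $f^\star:=\inf f>-\infty$.
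\end{assumption}

Smoothness enters the descent analysis only through the standard upper bound
\begin{equation}\label{eq:smooth}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac{L_f}{2}\|v\|_2^2 .
\end{equation}

\subsection{Two Comparison Oracles}

Write $\Delta(x,y):=f(x)-f(y)$. Given the queried pair, the answers of an oracle are
i.i.d.\ and independent of the past. No accuracy is required when $\Delta(x,y)=0$.

\begin{assumption}[Uniform margin]\label{ass:margin}
The oracle returns $R(x,y)\in\{-1,+1\}$. For some $p\in(0,\frac12]$, the answer equals
$\sign\Delta(x,y)$ with probability at least $\frac12+p$ whenever $\Delta(x,y)\ne0$.
\end{assumption}

\begin{assumption}[Gap-dependent confidence]\label{ass:conf}
The oracle returns $\tilde R(x,y)\in[-1,1]$. Whenever $\Delta=\Delta(x,y)\ne0$,
\[
\E\big[\sign(\Delta)\,\tilde R(x,y)\big]\ge\rho(|\Delta|),
\qquad
\E\big[\tilde R(x,y)^2\big]\le C\rho(|\Delta|).
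\]
Here $C\ge1$, the function $\rho:\R_+\to[0,1]$ is nondecreasing with $\rho(0)=0$, and
$\rho(z)\ge cz$ on $[0,r]$ for some $c,r>0$.
\end{assumption}

\subsection{Our Contributions}

\noindent\textbf{(1) One descent argument for both oracles.}
Lemma~\ref{lem:descent} applies to any accept/reject rule that has a margin $p$ up to an
additive loss $b$. The case $b=0$ gives the uniform-margin theorem under the original
hypotheses and with a smaller constant (Theorem~\ref{thm:margin}).

\medskip
\noindent\textbf{(2) Voting as a margin with a small loss.}
A vote among $N$ scores has $p$ close to $\frac12$ and $b=\mathcal O(1/N)$. This is a
statement about one fixed pair, in which smoothness, dimension and the search direction
play no part. The voting theorem follows by substitution (Theorem~\ref{thm:vote}).

\medskip
\noindent\textbf{(3) A correction.}
Theorem~3.5 of \citet{ncrs} is stated for every number of votes, and in that generality
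it is false (Proposition~\ref{prop:counter}). Our bound is stronger than the one their
lemmas yield, and the complexity $\mathcal O(k^2/\varepsilon^4)$ is unaffected.

\section{Uniform-Margin Oracle: Analysis via a Reference Rule}

\textbf{Algorithm.}
Fix $\theta^1\in\R^d$ and stepsizes $\alpha_t>0$, and put
$\Delta f:=f(\theta^1)-f^\star$. At iteration $t$, an \emph{accept/reject search} draws
a fresh $s_t\sim\mathcal N(0,I_d)$. It either accepts, setting
$\theta^{t+1}=\theta^t+\alpha_ts_t$, or rejects, setting $\theta^{t+1}=\theta^t$. NCRS is
the search that accepts when $R(\theta^t,\theta^t+\alpha_ts_t)=+1$. All expectations
below are finite, since $f$ grows at most quadratically and
$\|\theta^t-\theta^1\|_2\le\sum_{j<t}\alpha_j\|s_j\|_2$.

\medskip
\noindent\textbf{Margin with a loss.}
Let $D_t:=f(\theta^t)-f(\theta^t+\alpha_ts_t)$. A decision is \emph{wrong} if it rejects
when $D_t>0$ or accepts when $D_t<0$. Let $\eta_t$ be the probability of a wrong decision
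given $(\theta^t,s_t)$. We say that the search has \emph{margin $p\in(0,\frac12]$ with
loss $b\ge0$} if, for all $t$, almost surely,
\begin{equation}\label{eq:margin}
|D_t|\,\big(\eta_t-\tfrac12+p\big)\le b .
\end{equation}

\noindent\textbf{The reference rule.}
Imagine accepting with probability $\frac12+p$ when
$\langle\nabla f(\theta^t),s_t\rangle<0$ and with probability $\frac12-p$ when it is
positive. By \eqref{eq:margin}, the actual search gains at least as much as this rule on
every candidate, up to $b$. The gain of the reference rule is easy to bound, because its
acceptance probability is $\frac12$ plus an odd function of $s_t$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:f}, an accept/reject search with margin $p$ and loss $b$
satisfies, for all $t\ge1$,
\[
p\,\alpha_t\sqrt{\frac2\pi}\;\E\|\nabla f(\theta^t)\|_2
\le\E\big[f(\theta^t)-f(\theta^{t+1})\big]+\frac{L_fk\alpha_t^2}{4}+b .
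\]
\end{lemma}

The proof is in Appendix~\ref{app:descent}. Take $\alpha_t=\alpha$ and sum over
$t=1,\dots,T$. The differences of $f$ telescope to at most $\Delta f$, so
\begin{equation}\label{eq:master}
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta^t)\|_2
\le\frac1{p\alpha}\sqrt{\frac\pi2}
\left(\frac{\Delta f}{T}+\frac{L_fk\alpha^2}{4}+b\right).
\end{equation}
For NCRS, Assumption~\ref{ass:margin} gives $\eta_t\le\frac12-p$, so we may take $b=0$.
This proves the first theorem.

\begin{theorem}\label{thm:margin}
Let Assumptions~\ref{ass:f} and~\ref{ass:margin} hold, and let $T\ge1$ and $\alpha_0>0$.
Then NCRS with $\alpha_t=\alpha_0/\sqrt{kT}$ satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta^t)\|_2
\le\frac1p\sqrt{\frac\pi2}
\left(\frac{\Delta f}{\alpha_0}+\frac{L_f\alpha_0}{4}\right)\sqrt{\frac kT}.
\]
\end{theorem}

\begin{remark}
Theorem~2.2 of \citet{ncrs} is the same statement with $L_f\alpha_0/2$ in place of
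$L_f\alpha_0/4$. In particular, $T=\mathcal O(k/(p^2\varepsilon^2))$ comparisons bring
the average gradient norm down to $\varepsilon$.
\end{remark}

\section{Gap-Dependent Confidence Oracle: Reduction to a Margin}

\textbf{Algorithm.}
NCRS with confidence-weighted vote is the accept/reject search that collects $N$ scores
$\tilde R_{t,1},\dots,\tilde R_{t,N}$ on the pair $(\theta^t,\theta^t+\alpha_ts_t)$ and
accepts when their sum is positive. Set
\[
K:=2C+1,\qquad \delta:=\exp\big(-N\rho(r)/K\big).
\]
The vote rarely errs when the gap is large, and an error costs little when the gap is
small. As in \citet{ncrs}, we separate these cases at $r$.

\begin{lemma}\label{lem:vote}
Under Assumption~\ref{ass:conf}, the vote satisfies
$|D_t|\,(\eta_t-\delta)\le K/(ecN)$ for all $t\ge1$.
\end{lemma}

The proof is in Appendix~\ref{app:vote}. The lemma is \eqref{eq:margin} with
$p=\frac12-\delta$ and $b=K/(ecN)$. Substituting these values in \eqref{eq:master} proves
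the second theorem.

\begin{theorem}\label{thm:vote}
Let Assumptions~\ref{ass:f} and~\ref{ass:conf} hold, and suppose $\delta<\frac12$. For
every constant stepsize $\alpha>0$ and every $T\ge1$, NCRS with confidence-weighted vote
satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta^t)\|_2
\le\frac{\sqrt{2\pi}}{\alpha(1-2\delta)}
\left(\frac{\Delta f}{T}+\frac{L_fk\alpha^2}{4}+\frac{2C+1}{ecN}\right).
\]
\end{theorem}

\begin{remark}\label{rem:complexity}
Given $\varepsilon>0$, take
\[
\alpha=\frac{2\varepsilon}{3\sqrt{2\pi}\,L_fk},\qquad
T\ge\frac{18\pi L_fk\,\Delta f}{\varepsilon^2},\qquad
N\ge\max\left\{\frac{18\pi L_fk\,K}{ec\,\varepsilon^2},\ \frac{K\log4}{\rho(r)}\right\}.
\]
Then $\delta\le\frac14$, the prefactor is at most $6\pi L_fk/\varepsilon$, and each of
the three terms contributes at most $\varepsilon/3$. As $\varepsilon\to0$, the smallest
such $N$ and $T$ satisfy
\[
NT=\mathcal O\!\left(\frac{L_f^2k^2\,\Delta f}{\varepsilon^4}\cdot\frac{C+1}{c}\right),
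\]
which is the complexity in Remark~3.6 of \citet{ncrs}.
\end{remark}

\begin{remark}
If only this order of complexity is wanted, Chebyshev's inequality can replace
Lemma~\ref{lem:vote}. It gives $\eta_t\le C/(N\rho(|D_t|))$ when $D_t\ne0$. For
$N\ge4C/\rho(r)$, we get $\eta_t\le\frac14$ if $|D_t|>r$, and $|D_t|\eta_t\le C/(cN)$
otherwise. So \eqref{eq:margin} holds with $p=\frac14$ and $b=C/(cN)$, even for unbounded
scores. \citet{signsgd} use a similar cancellation between the cost and the probability
of a sign error.
\end{remark}

\noindent\textbf{Relation to the printed bound.}
Let $\gamma:=\exp\big(-N\rho(r)/(2C+\frac43)\big)$, so that $\delta<\gamma<1$.
Theorem~3.5 of \citet{ncrs} asserts, with no condition on $N$, that
\begin{equation}\label{eq:printed}
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta^t)\|_2
\le\frac{\sqrt{2\pi}}{\alpha(1-\gamma)}
\left(\frac{\Delta f}{T}+\frac{L_fk(1+\gamma)\alpha^2}{2}
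+\frac{2C+\frac43}{ecN}\right).
\end{equation}
In the last step of the proof of their Proposition~3.4, the coefficients of
$\alpha_t\|\nabla f(\theta^t)\|_2$ add up to
\[
-\frac1{\sqrt{2\pi}}+\gamma\sqrt{\frac2\pi}=-\frac{1-2\gamma}{\sqrt{2\pi}},
\]
but the sum is recorded with $1-\gamma$. Their argument therefore establishes
\eqref{eq:printed} with $1-2\gamma$ in the denominator, for $\gamma<\frac12$.
Theorem~\ref{thm:vote} implies this corrected statement on its whole range, by comparing
term by term.

Theorem~\ref{thm:vote} also implies \eqref{eq:printed} exactly as printed whenever
$2\delta\le\gamma$, that is, whenever
\begin{equation}\label{eq:threshold}
N\rho(r)\ge(2C+1)(6C+4)\log2 .
\end{equation}
This condition involves neither $k$ nor $\varepsilon$, so the $N$ of
Remark~\ref{rem:complexity} satisfies it for all small $\varepsilon$. Some condition
relating $N$ to the oracle is necessary, because a sum with positive mean need not be
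positive more often than negative.

\begin{proposition}\label{prop:counter}
For every $N\ge1$, there are an objective and an oracle satisfying
Assumptions~\ref{ass:f} and~\ref{ass:conf}, and an initial point, such that for every
$\alpha>0$ inequality \eqref{eq:printed} fails for all large $T$.
\end{proposition}

The construction is in Appendix~\ref{app:counter}. The two theorems do not depend on it.

\section{Limitations and Conclusion}

\textbf{Limitations.}
We improve the proofs and the constants, but not the rates. When \eqref{eq:threshold}
fails, we do not determine for which parameters the printed inequality
\eqref{eq:printed} remains true. In that range we prove only Theorem~\ref{thm:vote}, and
with it the corrected inequality.

\medskip
\noindent\textbf{Conclusion.}
Both guarantees for NCRS come from one fact: up to a small loss, the search does at least
as well as a coin biased by the sign of the directional derivative. The noise model only
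determines the bias $p$ and the loss $b$.

\begin{thebibliography}{8}

\bibitem[Bergou et~al.(2020)]{stp}
E.~H. Bergou, E.~Gorbunov, and P.~Richt\'arik.
Stochastic three points method for unconstrained smooth minimization.
\emph{SIAM Journal on Optimization}, 30(4):2726--2749, 2020.

\bibitem[Bernstein et~al.(2018)]{signsgd}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar.
signSGD: Compressed optimisation for non-convex problems.
In \emph{ICML}, 2018. arXiv:1802.04434.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Chayti et~al.(2025)]{chayti}
E.~M. Chayti, T.~El Bakkali El Kadi, O.~Saadi, and M.~Jaggi.
Stochastic optimization with random search. arXiv:2510.15610, 2025.

\bibitem[Chen et~al.(2026)]{chen}
Q.~Chen, K.~Scheinberg, and Z.~Xiong.
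First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.

\bibitem[El Bakkali El Kadi et~al.(2026)]{ncrs}
T.~El Bakkali El Kadi, R.~Bouftini, Q.~Zhang, and O.~Saadi.
Noisy pairwise-comparison random search for smooth nonconvex optimization.
In \emph{ICML}, 2026. Statement numbers refer to arXiv:2601.21166.

\bibitem[Neyman and Pearson(1933)]{np}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

\bibitem[Robert and Bianchin(2026)]{robert}
G.~Robert and G.~Bianchin.
Direct search methods for online nonconvex optimization under inexact bandit feedback.
arXiv:2608.08979, 2026.

\end{thebibliography}

\appendix

\section{Descent Analysis via the Reference Rule}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Condition on $\theta^t=x$ and drop the index $t$. Let $u$ be the orthogonal projection of
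$s$ onto the $k$-dimensional space $V=(\ker A)^\perp$, so $u$ is a standard Gaussian
vector of $V$. Since $f$ is constant along $\ker A$, we have $D=f(x)-f(x+\alpha u)$ and
$\nabla f(x)\in V$. Put
\[
G:=-\langle\nabla f(x),u\rangle\sim\mathcal N\big(0,\|\nabla f(x)\|_2^2\big),
\qquad w:=\tfrac12+p\sign G\ \ge0 .
\]
Let $q$ be the acceptance probability given $s$, so the expected decrease of $f$ is
$\E[Dq]$. If $D>0$, then $q=1-\eta$ and $w\le\frac12+p$. If $D<0$, then $q=\eta$ and
$w\ge\frac12-p$. Hence $D(w-q)\le|D|(\eta-\frac12+p)\le b$ in all cases. Together with
\eqref{eq:smooth}, this gives
\[
\E[Dq]+b\ \ge\ \E[Dw]\ \ge\
\E\Big[\Big(\alpha G-\frac{L_f\alpha^2}{2}\|u\|_2^2\Big)\Big(\frac12+p\sign G\Big)\Big]
=p\alpha\,\E|G|-\frac{L_f\alpha^2}{4}\,\E\|u\|_2^2 ,
\]
because the other two terms of the product are odd in $u$. Insert
$\E|G|=\sqrt{2/\pi}\,\|\nabla f(x)\|_2$ and $\E\|u\|_2^2=k$, and average over $\theta^t$.
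\end{proof}

\section{Error Analysis of the Confidence-Weighted Vote}\label{app:vote}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Condition on $(\theta^t,s_t)$ and drop the index $t$. We may assume $D\ne0$. Put
$Z_n:=\sign(D)\tilde R_n$ and $\lambda:=2/K$, so that $\lambda/(2-\lambda)=1/(2C)$. For
$|z|\le1$, the exponential series and $j!\ge2^{j-1}$ give
\[
e^{-\lambda z}\le1-\lambda z+z^2\sum_{j\ge2}\frac{\lambda^j}{2^{j-1}}
=1-\lambda z+\frac{\lambda z^2}{2C}.
\]
By Assumption~\ref{ass:conf},
$\E e^{-\lambda Z_n}\le1-\frac\lambda2\rho(|D|)\le e^{-\rho(|D|)/K}$. A wrong decision
forces $\sum_nZ_n\le0$, so Markov's inequality and independence yield
\[
\eta\le\E e^{-\lambda\sum_nZ_n}\le e^{-N\rho(|D|)/K}.
\]
If $|D|>r$, then $\eta\le\delta$. If $|D|\le r$, then
$|D|\eta\le|D|e^{-cN|D|/K}\le K/(ecN)$, since $ye^{-y}\le1/e$. In both cases
$|D|(\eta-\delta)\le K/(ecN)$.
\end{proof}

\section{A Confidence Oracle Whose Vote Is a Fair Coin}\label{app:counter}

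\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $d=k=1$, $f(x)=x^2/2$ and $\theta^1=0$. Let $a:=1-2^{-1/N}$, and let $Z$ equal $1$
with probability $a$ and $-a/N$ otherwise. Its mean $m=a\big(1-(1-a)/N\big)$ lies in
$(0,1)$. On a pair with gap $\Delta$, the oracle draws a fresh copy of $Z$ and returns
\[
\tilde R:=\sign(\Delta)\,\min\{|\Delta|,1\}\,Z .
\]
Since $\tilde R^2\le\min\{|\Delta|,1\}$, Assumption~\ref{ass:conf} holds with
$\rho(z)=m\min\{z,1\}$, $c=m$, $r=1$ and $C=1/m$.

A sum of $N$ copies of $Z$ is negative if none of them equals $1$, which has probability
$(1-a)^N=\frac12$, and is positive otherwise. Also $D_t\ne0$ almost surely. So, given the
past and $s_t$, the vote accepts with probability exactly $\frac12$. The decisions are
therefore independent fair coins, independent of the directions.

Let $B_t\le t$ count the acceptances in the first $t$ iterations. Given $B_t$, we have
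$\theta^{t+1}\sim\mathcal N(0,\alpha^2B_t)$, and so
\[
\E|f'(\theta^{t+1})|=\alpha\sqrt{\frac2\pi}\;\E\sqrt{B_t}
\ \ge\ \alpha\sqrt{\frac2\pi}\;\frac{\E B_t}{\sqrt t}=\alpha\sqrt{\frac t{2\pi}} .
\]
The left side of \eqref{eq:printed} thus tends to infinity with $T$. Its right side is a
finite constant, since $\Delta f=0$ and $\gamma<1$.
\end{proof}

\end{document}
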